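# Quantum Data in Distributed Storage Systems under Repair, With and Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storing a quantum state on $n$ nodes that fail and are replaced indefinitely is considered, with the requirement that any $k$ nodes recover the state. Whatever a failed node has downloaded leaks to the environment, so secrecy of repair becomes a condition for reliability. In the usual repair model, messages flow only from helpers to replacement nodes. Suppose that $t\le n-k$ nodes fail per round, all survivors help, the replacements may cooperate, and bandwidth is unrestricted. It is shown that a qubit can be kept forever in bounded storage if and only if $2k-n>t$. For $t=n-k$, the tolerable fraction of failures is therefore one third, rather than the one half allowed by no-cloning. The optimal one-way rate is bounded but not determined. For single failures with $d$ helpers and feedback from the replacement node, the minimum storage point is determined for all $n<2k$. With $\alpha$ qubits per node, each helper must send $\alpha/(d-k+1)$ qubits, the entanglement cost per helper is $2\alpha/(d-k+1)$, and explicit exact-repair codes attain both values. The converse bounds behind these results hold for arbitrary quantum codes under functional repair.

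## I. Introduction

A distributed storage system (DSS) spreads a file over $n$ nodes so that any $k$ of them can recover it. It replaces a failed node by downloading data from $d$ helpers [1]. This download can expose a file that the stored data alone would have kept secret [2]. Goparaju, El Rouayheb, Calderbank and Poor [3] measured the damage for linear minimum storage codes with optimal-bandwidth exact repair. If an eavesdropper reads $\ell_1$ nodes of size $\alpha$ and watches the repair of $\ell_2$ others, the secure file size is at most

$$(k-\ell_1-\ell_2)\Big(1-\frac1{d-k+1}\Big)^{\ell_2}\alpha .$$

Observed repairs thus exhaust what the helpers have to hide.

For a classical file, one can assume that few repairs are observed. For a quantum file, one cannot. The contents of every failed node pass to the environment, and a state about which the environment has learned anything is no longer recoverable. This raises the question of whether quantum data can be maintained in the model of [1] at all.

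The smallest example already shows the difficulty. A qutrit can be stored on three nodes so that any two recover it [6]. When node 3 fails, nodes 1 and 2 cannot send copies of their shares. They cannot give the shares away either, because the replacement may be the next node to fail. We show that no other code or repair rule rescues this system, however large its nodes are. On the other hand, four nodes with $k=3$ can keep a qubit forever.

*Contribution.* We find the exact feasibility threshold for one-way repair when $t$ nodes fail per round, all survivors help and the replacements may cooperate. The threshold is $2k-n>t$. When it is not met, the best lifetime is linear in the node size for fixed $n<2k$. When it is met, the lifetime is infinite, although no isometric encoding admits one-way exact repair. We then let the replacement node answer its helpers. For single failures we prove a cut-set bound and determine the download and the entanglement cost at minimum storage. For $n\in\{2k-2,2k-1\}$ this gives the whole storage–download tradeoff.

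*Related work.* The classical bound of [3] was matched by further constructions in [4], [5]. Hu et al. [7] use entangled helpers and quantum links to repair *classical* files. For quantum files, Sun and Jafar [8] study storage capacity under a given family of erasure patterns. Quantum locally recoverable codes [9] limit the number of helpers but allow a joint operation on them.

The closest work is that of Senthoor [10]. He finds the entanglement cost of correcting an erasure in a quantum MDS code over a star network with the minimum number of helpers, and leaves larger helper sets open. Theorem 5 covers every $d$, for the star centered at the replacement node. We know of no earlier threshold for indefinitely repeated one-way quantum repair.

Several of our tools are borrowed. Lemma 1 follows the idea of quantum Darwinism [11] and uses recovery maps [12] to duplicate a system, as in [13]. Our one-way code uses teleportation with postponed corrections [14], [15] and two-level sharing [16]. Our feedback code combines quantum Reed–Solomon codes with the diagonal codes of Ye and Barg [17].

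*Organization.* Section II gives the model and Section III the results. Section IV explains the ideas, Section V contains the proofs, and Section VI lists what remains open.

## II. Problem Setting

### A. System Model

Node $i\in[n]$ holds a quantum system $W_i$ of dimension at most $2^\alpha$. This includes any classical memory. The file consists of $M$ qubits, maximally entangled with a reference $R$, and is encoded by an arbitrary channel. We write $H$ for von Neumann entropy in bits. We assume $k<n<2k$, since $n\ge 2k$ is excluded by no-cloning.

In each round an arbitrary set of exactly $t$ nodes fails, where $1\le t\le n-k$, and *newcomers* take their positions. Initially and after each round, every set of $k$ nodes must be able to recover the file together with its entanglement with $R$. All operations may depend on the past sequence of failures. Repair is *exact* if it restores the joint state of $R$ and the nodes. Unless stated otherwise, repair is *functional*: only recoverability is required.

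*One-way repair.* Each of the $n-t$ survivors applies a channel $W_i\to W_i'S_i$, keeps $W_i'$, and sends $S_i$. The newcomers jointly apply a channel to the messages. Messages may have any finite size, and no entanglement is supplied from outside. For $t=1$ this is the model of [1] with $d=n-1$ and quantum nodes and links, in which helpers may update their own storage.

*Repair with feedback.* Here $t=1$, and any $d$ survivors may be the helpers, where $k\le d\le n-1$. The newcomer runs a finite interactive protocol with them over one link per helper. We use two measures of cost.

- The *download* $\beta$ bounds the number of qubits that each helper sends. A classical bit counts as a qubit, and traffic toward the helpers is free.
- The *entanglement cost* $\gamma$ bounds the number of ebits used on each link when the repair is carried out by local operations and free classical communication.

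By teleportation, a protocol that exchanges $\gamma$ qubits in total on each link has entanglement cost at most $\gamma$.

### B. Eavesdropper Model

The eavesdropper is the environment $E$. It receives every failed node and everything that any node discards. In particular, when a newcomer of a one-way system fails in the next round, $E$ gets its share of the download, and if all the newcomers fail, $E$ gets the whole download. Unlike the eavesdropper of [3], $E$ sees arbitrarily many repairs, but it does not copy data from live nodes.

For disjoint systems $U,U',Z$ we have

$$I(R;UZ)+I(R;U'Z)\le 2M+2\log\dim Z. \tag{1}$$

Indeed, weak monotonicity gives $I(R;UZ)+I(R;U')\le 2M$, and $I(R;Z|U')\le2\log\dim Z$. If a set $K$ recovers the file, then $I(R;W_K)=2M$. Taking $Z$ trivial in (1) gives $I(R;EW_{[n]\setminus K})=0$. So every working system is perfectly secure against $E$ together with any $n-k$ live nodes.

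### C. Capacity

Let $C_\to(\alpha)$ be the largest $M$ that one-way repair maintains without error for all infinite failure sequences. Let $C_\leftrightarrow(\alpha,\beta)$ be the supremum of $M/\lambda$ over $\lambda>0$ and all such feedback schemes with storage $\lambda\alpha$ and download $\lambda\beta$. We write $x^+=\max(x,0)$.

## III. Main Results

The first lemma says that a helper that never receives anything runs out of quantum information to send.

**Lemma 1.** *Let the same $t$ positions of a one-way system fail in each of $T$ rounds. There is a round with the following property. Let $\sigma$ be the state of $R$ and all the $W_i'S_i$ in that round. For each survivor $i$ there is a channel $\mathcal R_i:W_i'\to W_i'S_i$ such that discarding $S_i$ and applying $\mathcal R_i$ changes $\sigma$ by at most $\eta=\sqrt{2n\alpha/T}$ in trace distance.*

**Theorem 2.** *Under one-way repair the following hold.*

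*(a) $C_\to(\alpha)\le(2k-n-t)^+\alpha$.*

*(b) Let $2k-n\le t$. If every $k$ nodes can recover one qubit with entanglement fidelity at least $7/8$ throughout any $T$ rounds, then $T\le32n^3\alpha$.*

*(c) If the encoding is an isometry and repair is exact, then $M=0$, for all $n,k,t$.*

The next theorem shows that the threshold in (a) is sharp, and that (b) has the right order in $\alpha$.

**Theorem 3.** *If $2k-n>t$, then $C_\to(\alpha)\ge\lfloor\alpha/\alpha_0\rfloor$ for some $\alpha_0\le n^{\,n-k-t+O(1)}$. If $0<2k-n\le t$, one qubit can be kept without error for $T$ rounds of one-way repair with $\alpha\le Tn^{O(1)}$.*

Thus indefinite one-way storage is possible exactly when $2k-n>t$. For single failures the condition is $n\le2k-2$. For $t=n-k$ it is $t<n/3$, and the storage needed is then polynomial in $n$.

We turn to repair with feedback. Put $p=d-k+1$, and let $c_j=\sum_{i=j+1}^k(d-i+1)$ for $0\le j\le k$.

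**Theorem 4.** *Every feedback scheme satisfies*

$$M\le(j+j'-n)^+\alpha+(c_j+c_{j'})\beta,\qquad 0\le j,j'\le k. \tag{2}$$

The case $j=j'=k$ is the quantum Singleton bound $M\le(2k-n)\alpha$. Equality in it defines the minimum storage point.

**Theorem 5.** *Let $k\le d<n<2k$. Every feedback scheme with $M=(2k-n)\alpha$ has*

$$\beta\ge\frac{\alpha}{d-k+1},\qquad \gamma\ge\frac{2\alpha}{d-k+1}. \tag{3}$$

*For every prime $q>np$ with $q\equiv1\pmod p$, an explicit stabilizer code with $\alpha=p^n\log q$ attains both bounds with exact repair, for every failed node and every set of $d$ helpers.*

**Corollary 6.** *If $n\in\{2k-2,2k-1\}$, then $C_\leftrightarrow(\alpha,\beta)=(2k-n)\min\{\alpha,(d-k+1)\beta\}$.*

*Proof.* Theorem 5 gives achievability. For the converse, use the Singleton bound together with (2). Take $(j,j')=(k,k-1)$ if $n=2k-1$, and $(j,j')=(k-1,k-1)$ if $n=2k-2$. ∎

## IV. Some Intuition

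In [3], observed repairs consume the part of each helper that is still hidden. Here they consume the correlation among the survivors. If the same $t$ positions keep failing, the survivors receive nothing, so this correlation can only decrease. It is bounded, so in some round it hardly changes. The messages of that round can be duplicated and therefore behave like classical data. A collector that contacts the $t$ newcomers must then get all its quantum information from $k-t$ of the $n-t$ survivors. No-cloning requires $2(k-t)>n-t$.

This argument does not extend to a general impossibility, because a newcomer can create fresh entanglement between two old nodes by entanglement swapping. That entanglement carries a random Pauli error, which we call its key. The old nodes never learn the key, but every later newcomer can. Old nodes can therefore move shares by teleportation, at the price that the result is readable only by collectors containing a sufficiently young node.

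A collector made of old nodes must still be served. We store the data in nested levels ordered by age, so that a failure among the $s$ youngest nodes disturbs only the levels numbered $s$ and below. A collector with none of these nodes never reads those levels. A collector with one of them knows the keys.

With feedback, each helper can lend a $1/p$ fraction of its qubits and take them back afterwards. Theorem 5 says that the cost of this round trip cannot be reduced, even with unlimited classical communication.

## V. Proofs

### Proof of Lemma 1

Let $O$ be the set of survivors, and define

$$\Phi=H(R)+\sum_{i\in O}H(W_i)-H(RW_O).$$

This is the relative entropy between the state of $RW_O$ and the product of its marginals. It is nonnegative and does not increase under local channels. Writing it as a sum of $|O|$ mutual informations, each involving one node, gives $\Phi\le2n\alpha$. In each round the state of $RW_O$ undergoes only local channels. Hence in some round $\Phi$ drops by at most $\delta=2n\alpha/T$.

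In that round, first apply the channels $W_i\to W_i'S_i$, treating each pair $W_i'S_i$ as one party. Then discard the messages one at a time, starting with a chosen $S_i$. No step increases $\Phi$. Discarding $S_i$ lowers it by exactly $I(S_i;Y_i|W_i')_\sigma$, where $Y_i$ consists of $R$ and all the other pairs. So this conditional mutual information is at most $\delta$.

Fawzi and Renner [12] prove that if $I(S;Y|W)_\sigma\le\delta$, then some channel $W\to WS$ maps $\sigma_{YW}$ to a state whose root fidelity with $\sigma_{YWS}$ is at least $2^{-\delta/2}$. The trace distance is then at most $\sqrt{1-2^{-\delta}}\le\sqrt\delta$. ∎

### Proof of Theorem 2

Take the round given by Lemma 1. Partition $O$ into sets $X,X',Z$ with $|Z|=(2k-n-t)^+$, such that $X\cup Z$ and $X'\cup Z$ each have at least $k-t$ elements. This is possible because $|O|=n-t$.

Consider the following experiment at the start of that round. Leave the nodes of $Z$ untouched. At each $i\in X\cup X'$, apply the helper's channel, set $S_i$ aside, and apply $\mathcal R_i$ to $W_i'$. Call the output $\hat W_i\hat S_i$. The systems

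$$U=\hat W_X\hat S_X\,S_{X'},\qquad U'=\hat W_{X'}\hat S_{X'}\,S_X$$

are disjoint.

The holder of $UW_Z$ can apply the helper channels of $Z$. It then has one message for every survivor, and retained contents for the nodes of $X\cup Z$. By Lemma 1, contractivity and the triangle inequality, their joint state with $R$ is within $|X|\eta$ of the corresponding marginal of $\sigma$. The holder can now run the newcomers' channel, followed by the decoder for the newcomers and $k-t$ nodes of $X\cup Z$. The same is true of $U'W_Z$, with error $|X'|\eta$.

(a) For an error-free scheme, let $T\to\infty$. Both decoded states tend to the maximally entangled state, whose dimension is fixed. By continuity and data processing, $I(R;UW_Z)$ and $I(R;U'W_Z)$ tend to $2M$. Then (1) gives $M\le|Z|\alpha$.

(b) Here $Z$ is empty, so both decoders can be run at once. Let $P$ and $P'$ project $R$ and the respective output qubit onto the maximally entangled state. Since $\|PP'\|=1/2$, we have $\|P+P'\|\le3/2$. The two fidelities sum to at least $7/4-n\eta$. Hence $n\eta\ge1/4$, that is, $T\le32n^3\alpha$.

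(c) Let $\psi$ be the pure encoded state, and let $F$ be the failed set. Exact repair leaves $\Phi$ unchanged, so $I(S_i;Y_i|W_i')_\sigma=0$ for every survivor $i$. By the structure theorem of [18], there is a decomposition $W_i'=\bigoplus_xN_i^x\otimes J_i^x$ under which

$$\sigma=\bigoplus_x\pi_x\,\sigma^x_{Y_iN_i}\otimes\sigma^x_{J_iS_i}.$$

The newcomers' channel preserves this block diagonal form and produces the pure state $\psi$. So only one block occurs, and $J_iS_i$ is in a product state with everything else. As this holds for each $i\in O$,

$$\psi=\psi_{RN_O}\otimes\psi_{J_OW_F}.$$

Consequently, removing a node of $F$ from a set $A$ never changes $I(R;W_A)$. Every node lies in some $F$, so we may remove all the nodes one at a time. This gives $2M=I(R;W_{[n]})=0$. ∎

### Proof of Theorem 3

Assume first that $2k-n>t$. Put $r=n-k$ and fix a prime $q$ with $2k<q<4k$. We store one $q$-dimensional qudit, and larger files use parallel copies. Pauli operators are written additively and phases are ignored. We use three standard facts.

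**(F1)** For $\kappa\le k$ and $\kappa\le\nu<2\kappa$, there is a stabilizer encoding of a qudit into $\nu$ qudits, any $\kappa$ of which recover it [6]. Surplus outputs of the encoder are discarded. We call this the $(\kappa,\nu)$ code.

**(F2)** A set $X$ of qudits that recovers the input of a stabilizer encoding has a Clifford decoder. After a Pauli error $e$, this decoder returns the input with a Pauli error $\delta_X(e)$. The map $\delta_X$ is linear and depends only on the part of $e$ in $X$. If $X\subseteq V$, then $\delta_V(e)-\delta_X(e)$ is determined by the syndrome of $e$ for the stabilizers supported in $V$. The reason is that the two decoders represent each logical Pauli operator by operators that differ by such a stabilizer.

**(F3)** A *link* is a maximally entangled pair held by two nodes, up to a Pauli operator called its *key*. A Bell measurement at one end teleports a qudit to the other end, with a Pauli error determined by the key and the outcome. If this error is left uncorrected, no message is needed. The newcomers can create a link between two survivors and learn its key: each survivor sends them half of a fresh pair, and they measure the two halves in the Bell basis. Links with a newcomer as an endpoint are created directly.

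*Step 1: Ranks.* Rank the live nodes $1,\dots,n$ from youngest to oldest, breaking ties at birth arbitrarily. The initial nodes are born in round 0.

In a given round, let $s\ge t$ be the largest rank of a failed node. Call a survivor *promoted* if its rank is below $s$. After the round, the newcomers have ranks $1,\dots,t$, the promoted nodes have ranks $t+1,\dots,s$, and all other ranks are unchanged. Promotion strictly increases a node's rank, so each node is promoted fewer than $n$ times.

*Step 2: Stacks.* Encode the file with the $(k,n)$ code. Each outer share $h\in[n]$ is stored in its own *stack*, defined as follows.

- Let the register $L_{r+2}$ be the outer share.
- For $j=r+1$ down to $t+2$, *level $j$* encodes $L_{j+1}$, qudit by qudit, with the $(k,n)$ code. Share $i\ge j$ goes to the node of rank $i$. Shares $1,\dots,j-1$ together form the register $L_j$.
- *Level $t+1$* encodes $L_{t+2}$ with the $(k-t,n-t)$ code on the nodes of ranks $t+1,\dots,n$.

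The last code exists because $2k-n>t$. A node holds at most $N=n^{r-t+1}$ qudits of each stack.

For a set $K$ of at least $k$ nodes, let $\ell(K)$ be the larger of $t+1$ and the least rank in $K$. Then $\ell(K)\le r+1$, and $K$ recovers $L_{\ell(K)+1}$ from level $\ell(K)$. Indeed, it has at least $k-t$ shares there if $\ell(K)=t+1$, and at least $k$ otherwise. At each higher level $j$, it recovers $L_{j+1}$ from all of $L_j$ and its own shares, which together make at least $k$ shares. We fix these decoders, letting the one at a level $j>\ell(K)$ depend only on which ranks $i\ge j$ belong to $K$. Note that $K$ reads no level below $\ell(K)$.

Only collectors containing position $h$ will be required to decode stack $h$. This suffices, since a collector then obtains $k$ outer shares.

*Step 3: Links and records.* At its birth, each node $w$ *sponsors* a batch of $2nN$ links for every pair of nodes alive at the end of that round and for every index in $[n]$. A link is dropped when its sponsor or one of its endpoints fails.

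Conditioned on all measurement outcomes, the stacks will always be as in Step 2, up to Pauli errors. The *frame* is the list of these errors and of the keys of all current links. The encoder prepares the initial stacks and links with zero frame. Each node keeps two classical records:

1. the frame at the end of the round in which it was born;
2. its own measurement outcomes from each round in which some node that is still alive was promoted.

The second record covers at most $n^2$ rounds. The stacks, links and records therefore occupy $Nn^{O(1)}$ qubits per node at all times.

*Step 4: One round.* If $s=t$, the failed nodes hold no stack qudits, and the stacks are left alone.

Suppose $s>t$. Put $m=\min(s,r+1)$, and let $v$ be the oldest promoted node. Two survivors $a,b$ use links sponsored by the youngest of $a,b,v$, from the batch indexed by that sponsor's rank before the round. This batch was created, because $a$ and $b$ were born no later than the sponsor. The sponsor is promoted whenever one of its batches is used, so no batch is used in two rounds.

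The *center* of stack $h$ is the node at position $h$ if it survives, and any survivor otherwise. The following is done for each stack.

1. Every other survivor teleports its qudits of levels $t+1,\dots,m$ to the center.
2. These levels form a stabilizer encoding of $L_{m+1}$. The center now has the set $V$ of all its surviving qudits, which recovers $L_{m+1}$ by Step 2. It measures the stabilizers supported in $V$, decodes $L_{m+1}$, and discards the rest.
3. The center builds levels $m,\dots,t+1$ afresh for the new ranks and teleports the shares to their holders, all of which are survivors.

No Pauli error is corrected, and no operation depends on another node's outcome. So these steps are local operations of the survivors. Levels above $m$, if there are any, lie on nodes of rank above $s$ and need no change.

In either case, each survivor then sends the newcomers a copy of its records, including this round's outcomes, and the halves needed for the new links. This is a one-way repair.

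*Step 5: The newcomers can compute the frame.* They know the keys of the links that they create.

If $s>t$, some node of rank at most $t$ survives. It was born in the previous round, so it holds the frame at the start of this round. That frame and this round's outcomes determine the rest of the new frame.

If $s=t$, consider the last round in which $s>t$. The set of survivors has been the same since then. The errors on the stacks, and the keys of the remaining links sponsored by survivors, have not changed. The records that determined them are still held, because the nodes promoted in that round are alive. If there was no such round, these errors and keys are zero.

*Step 6: Every collector can decode.* Let $K$ be a set of $k$ live nodes containing position $h$, and let $y$ be its youngest member. We claim that the records of $K$ determine the Pauli error at the output of its decoder for stack $h$.

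At the end of the round in which $y$ was born, all members of $K$ are alive, and the error is determined by the frame that $y$ holds. All of $K$ survives each later round, so the center of stack $h$ belongs to $K$. We show that $K$ can compute the change of the error in each such round.

If $y$ is not promoted, then all ranks in $K$ exceed $s$. Hence $\ell(K)>s$, and nothing that $K$ reads changes.

If $y$ is promoted, then $\ell(K)\le m$ both before and after the round. Let $e$ and $e'$ be the errors on levels $t+1,\dots,m$ before and after. Let $\delta_K$ and $\delta_K'$ be the maps of (F2) for the decoders with which $K$ recovers $L_{m+1}$ before and after. Let $g$ and $g'$ be the errors of the inward and outward teleportations. The center re-encodes $L_{m+1}$ with the error $\delta_V(e+g)$, so $\delta_K'(e')=\delta_V(e+g)+\delta_K'(g')$. Therefore

$$\delta_K'(e')-\delta_K(e)=\big[\delta_V(e+g)-\delta_K(e+g)\big]+\delta_K(g)+\delta_K'(g'). \tag{4}$$

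By (F2), the bracket is determined by the syndrome that the center measured. The other two terms involve only teleportations between members of $K$. All these outcomes are still in the records of $K$, because $y$ was promoted in this round and is alive. Each link involved was sponsored by a member of $K$ or by $v$. None of these nodes is younger than $y$, so the keys appear in the frame held by $y$.

Thus $K$ can compute (4). Above level $m$, its decoders and the errors on its shares are unchanged. The output error therefore changes by a known linear function of (4), which proves the claim.

So $K$ corrects the outer shares at its $k$ positions and recovers the file exactly.

*Finite horizon.* Now let $0<2k-n\le t$. Let each stack be a single $(k,n)$ encoding on all the nodes, rebuilt in every round. The center sends the newcomers their shares directly. The younger node of each pair sponsors $T$ batches for that pair, and all outcomes are kept. This takes $Tn^{O(1)}$ qubits per node.

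In each round, either a newcomer of the previous round survives and holds the frame, or the survivors are those of the previous round and know their part of it by induction. So the newcomers can again compute the frame. Step 6 applies with (4) used in every round. ∎

### Proof of Theorem 4

Fix a set $A$ of $j$ nodes. Let $k-j$ other positions fail one after another. Each newcomer uses as helpers all of $A$, all earlier newcomers, and enough other nodes to make $d$. The group formed by $A$ and the newcomers receives at most $c_j\beta$ qubits from outside.

Each received qubit raises the group's mutual information with $R$ by at most 2, and nothing else raises it. At the end the group has $k$ nodes and recovers the file. Hence, in the initial state,

$$2M\le I(R;W_A)+2c_j\beta .$$

Add the same inequality for a set $A'$ of size $j'$ with $|A\cap A'|=(j+j'-n)^+$, and apply (1) with $Z=W_{A\cap A'}$. ∎

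### Proof of Theorem 5

The bound on $\beta$ is (2) with $(j,j')=(k,k-1)$.

*Structure at minimum storage.* We first show that the state of $R$ and the nodes is always pure, and that any $k$ nodes are maximally mixed. This is the equality case of the Singleton bound (compare [19]).

Let $E_0$ purify the state. Partition the nodes into $X,Y,Z$ with $|X|=|Y|=n-k$ and $|Z|=2k-n$. By Section II-B, $R$ is independent of $YE_0$ and of $X$. Purity and subadditivity give

$$M+H(YE_0)=H(XZ)\le H(X)+H(Z),$$

$$M+H(X)=H(YZE_0)\le H(YE_0)+H(Z).$$

Their sum gives $M\le H(Z)\le(2k-n)\alpha=M$, so both are equalities. Thus $Z$ is maximally mixed and independent of $YE_0$. The partition was arbitrary, so each node is maximally mixed and independent of $E_0$ together with any $n-k$ other nodes.

It follows that $H(X)=(n-k)\alpha$ and $H(YE_0)=(n-k)\alpha+H(E_0)$. The first equality now gives $H(E_0)=0$ and $H(XZ)=k\alpha$.

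*The entanglement bound.* As in the converse for state merging [20], we track entropies across a cut. A single entropy does not suffice here, because the protocol may leave its waste on either side.

Let side $A$ consist of $p$ helpers, and side $B$ of the other $k-1$ helpers and the newcomer. Let $E$ be the failed node, and let $D$ consist of $R$ and the nodes that do not help. Refine the protocol so that each side keeps what it would discard, and each measurement outcome has a single Kraus operator. The state of $ABED$ is then pure in every branch. Define

$$f=H(A)+H(B)-H(AE).$$

We claim that $f$ does not increase on average. When one side measures, the average entropy of a system $X$ disjoint from that side drops by a Holevo quantity $\chi(X)\ge0$, which is monotone in $X$. If $A$ measures, use $H(A)=H(BED)$ and $H(AE)=H(BD)$. The drop in $f$ is

$$\chi(BED)+\chi(B)-\chi(BD)\ge0 .$$

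If $B$ measures, use $H(B)=H(AED)$. The drop is

$$\chi(A)+\chi(AED)-\chi(AE)\ge0 .$$

Initially at most $p\gamma$ ebits cross the cut, and each adds 1 to $f$. Since $p+1\le n-k+1\le k$, the initial value satisfies

$$f\le p\alpha+(k-1)\alpha-(p+1)\alpha+p\gamma=(k-2)\alpha+p\gamma .$$

After repair, the state of $R$ and the live nodes is pure. Every branch is therefore the product of that state with a pure state of $E$ and the waste $G_A,G_B$ of the two sides. In particular $H(G_AE)=H(G_B)$, and the final value is

$$f=\big[p\alpha+H(G_A)\big]+\big[k\alpha+H(G_B)\big]-\big[p\alpha+H(G_B)\big]\ge k\alpha .$$

Hence $p\gamma\ge2\alpha$.

*The code.* Let $\omega\in\mathbb F_q^*$ have order $p$, and choose $\theta_1,\dots,\theta_n$ in distinct cosets of $\langle\omega\rangle$. Each node holds one qudit for every $a\in\mathbb Z_p^n$. Put

$$x_i(a)=\theta_i\omega^{a_i},\qquad v_i(a)=\prod_{l\ne i}\big(x_i(a)-x_l(a)\big)^{-1}.$$

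Write $\mathsf X(\cdot)$ and $\mathsf Z(\cdot)$ for the shift and phase operators of a vector. On the $n$ qudits with index $a$, impose the stabilizers

$$\mathsf Z\big((g(x_i(a)))_i\big),\qquad \mathsf X\big((v_i(a)\,g(x_i(a)))_i\big) \tag{5}$$

for all polynomials $g$ of degree less than $n-k$.

These commute, because $\sum_iv_i(a)P(x_i(a))=0$ whenever $\deg P\le n-2$, and $2(n-k-1)\le n-2$. In each of the two check matrices, any $n-k$ columns are independent. So each index encodes $2k-n$ qudits and corrects any $n-k$ erasures. Thus $M=(2k-n)\alpha$.

*The repair.* Let node $j$ fail. Split $\mathbb Z_p^n$ into lines on which only $a_j$ varies, and treat each line separately. On a line, $x_i$ is constant for $i\ne j$. For $0\le b<p$, let

$$g_b(x)=x^b\prod_l(x-x_l),$$

where $l$ runs over the $n-1-d$ survivors that do not help. Then $\deg g_b<n-k$. For each $b$, multiply the $\mathsf Z$-stabilizers (5) of $g_b$ over the line, and do the same for the $\mathsf X$-stabilizers. The resulting $2p$ stabilizers act only on node $j$ and the helpers.

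On the $p$ qudits of node $j$ they generate all Pauli operators, since both coefficient matrices are Vandermonde matrices times invertible diagonal matrices.

On the $p$ qudits of helper $i$ they act as powers of $\mathsf Z(\mathbf 1)$ and $\mathsf X(\mathbf v_i)$, where $\mathbf v_i$ lists the values $v_i(a)$ along the line. The inner product $\mathbf 1\cdot\mathbf v_i$ is a nonzero multiple of

$$\sum_{u\in\mathbb Z_p}\frac1{x_i-\theta_j\omega^u}=\frac{p\,x_i^{p-1}}{x_i^p-\theta_j^p}\ne0 .$$

So there is an invertible matrix $G$ whose first row is $\mathbf 1$ and whose other rows annihilate $\mathbf v_i$. After the local unitary $|z\rangle\mapsto|Gz\rangle$, both operators act on the first qudit only. The helper sends that qudit.

The newcomer prepares $p$ maximally mixed qudits. The overall state is then the code state with a uniformly random Pauli error on node $j$. The newcomer measures the $2p$ stabilizers, whose outcomes identify the part of the error on this line, and corrects it. It returns the borrowed qudits, and the helpers undo their unitaries.

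Once every line has been treated, the encoded state is restored exactly. Each helper has sent $\alpha/p$ qubits and received $\alpha/p$, so both bounds in (3) are met. ∎

## VI. Conclusion

For quantum data, the exposure of repair traffic decides whether a storage system works at all. With one-way repair by all survivors and cooperating newcomers, a qubit can be kept indefinitely exactly when $2k-n>t$. With feedback and single failures, the whole no-cloning range $n<2k$ is available, and the download and entanglement cost at minimum storage are given by (3).

Three questions are left open. Above the one-way threshold our bounds on the rate are far apart, and we have not determined $C_\to(\alpha)$. Our one-way construction uses every survivor, so the threshold for smaller helper sets is unknown. Finally, for $n\le2k-3$ we do not know the feedback tradeoff away from minimum storage.
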